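\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defin}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\set}{\mathcal{O}}
\newcommand{\cset}{\overline{\mathcal{O}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf Sharp averaging rates for mixed singular/switching control with Lipschitz data under fast Markov modulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
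\noindent In a control problem of Kelbert and Moreno-Franco, a diffusion modulated by a finite Markov chain is pushed by a singular control, and the generator matrix of the chain can be replaced at a cost. We determine what becomes of this problem when the chain runs at speed $1/\eps$. We assume a smooth bounded convex domain, uniform ellipticity, irreducible generators, Lipschitz data, and a positive discount rate and pushing cost. In the limit the dynamics and the running cost are averaged, whereas the pushing cost and the terminal cost are \emph{minimized} over the states of the chain. For fixed switching costs with no loop of zero cost, the value functions converge uniformly at the rate $\eps^{2/5}$ in dimension $d\geq2$, and $\sqrt{\eps}\log(1/\eps)$ in dimension one. Both rates are attained by data that do not depend on $\eps$. For switching costs proportional to $\eps$ we obtain another limit and the rate $\eps^{1/3}$, which is optimal over bounded sets of Lipschitz data.
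\end{abstract}

\section{Introduction and main results}

Our purpose is to study the mixed singular/switching control problem of Kelbert and Moreno-Franco \cite{KM} when the modulating Markov chain is much faster than the diffusion. Two features of that model keep the usual averaging principle from applying. First, the pushing cost and the terminal cost depend on the state of the chain, and they are paid at instants which the controller can influence. Second, the switching control acts on the generator matrix, and hence on the law with respect to which one would average.

Think of a cash reserve in a market whose conditions change many times during the life of the firm. Running expenses accrue under all conditions, so only their mean matters. A transfer of cash, or a liquidation, can be postponed until conditions are favourable, so only the best price should matter. The reserve keeps fluctuating during these delays, and the question is how much they cost.

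Two-time-scale Markov chains are a classical subject \cite{YZ}. Convergence to an averaged problem was proved for optimal switching in \cite{TWZ} and for its mean field version in \cite{CLW}. There the generator is not controlled and there is no singular control. Rates for first-order systems with fast coupling were obtained in \cite{MT}. Singular control at a fixed speed of the chain is treated in \cite{SZ,KM}, and the approximation of scalar singular control by interventions at frequent Poisson times in \cite{LS}. We know of no earlier work that identifies the limit of the present problem or estimates the error.

\subsection{Model formulation}

Let $\set\subset\R^d$ be a bounded domain, $\I=\{1,\dots,n\}$ the set of states and $\M=\{1,\dots,m\}$ the set of regimes. Each regime $\ell$ carries a generator matrix $Q_\ell$ on $\I$. The controller chooses the regime $J_t$ through a non-explosive sequence of switching times $\tau_i$ and new regimes $\ell_i$. While $J_t=\ell$, the chain $I$ has generator $Q_\ell/\eps$. A switch changes the jump rates of $I$ but not its current state, in agreement with the equation studied in \cite{KM}. The controlled process satisfies
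\[
 dX_t=-b_{I_t}(X_t)\,dt+\sqrt{2a_{I_t}(X_t)}\,dW_t-\mathbf n_t\,d\zeta_t,\qquad X_{0-}=x\in\set .
\]
Here $W$ is a Brownian motion, $(\mathbf n,\zeta)$ is progressively measurable, $|\mathbf n|=1$, and $\zeta$ is non-decreasing and right-continuous with $\zeta_{0-}=0$. We require that $X$ remain in $\cset$ up to and including its first exit time $\tau$ from $\set$. With $r(t)=\int_0^tc_{I_s}(X_s)\,ds$, the value function is
\begin{multline*}
 V^\eps_{\ell,\iota}(x)=\inf\mathbb E_{x,\ell,\iota}\bigg[\int_{[0,\tau]}e^{-r(t)}\big[h_{I_t}(X_t)\,dt+g_{I_t}(X_{t-})\circ d\zeta_t\big]\\
 +\sum_{i\ge1}e^{-r(\tau_i)}\vartheta_{\ell_{i-1},\ell_i}\mathbf 1_{\{\tau_i<\tau\}}+e^{-r(\tau)}f_{I_\tau}(X_\tau)\mathbf 1_{\{\tau<\infty\}}\bigg],
\end{multline*}
where $\vartheta_{\ell,\ell'}\in[0,\infty)$. The symbol $\circ$ means that a jump of $X$ is charged the integral of $g_{I_t}$ along the segment that it covers. We use the weak formulation: the filtered probability space is part of the control.

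Put $\A_\iota v=-\tr[a_\iota D^2v]+\langle b_\iota,Dv\rangle+c_\iota v$. The Hamilton--Jacobi--Bellman system of \cite{KM} reads
\begin{equation}\label{HJB}
 \max\Big\{\A_\iota u_{\ell,\iota}-\tfrac1\eps(Q_\ell u_\ell)_\iota-h_\iota,\ |Du_{\ell,\iota}|-g_\iota,\ u_{\ell,\iota}-\min_{\ell'\ne\ell}[u_{\ell',\iota}+\vartheta_{\ell,\ell'}]\Big\}=0
\end{equation}
in $\set$, with $u_{\ell,\iota}=f_\iota$ on $\partial\set$, where $u_\ell=(u_{\ell,\iota})_{\iota\in\I}$.

\subsection{Assumptions and main results}

\subsubsection*{Assumptions}
{\it
\begin{enumerate}[label=(H\arabic*),ref=H\arabic*]
\item\label{H1} $\set$ is open, bounded and convex, and $\partial\set$ is of class $C^{2,\alpha}$ for some $\alpha\in(0,1)$.
\item\label{H2} The functions $a_\iota,b_\iota,c_\iota,h_\iota,g_\iota,f_\iota$ have $C^{0,1}(\cset)$-norm at most $\Lambda$. Moreover $h_\iota,f_\iota\ge0$, the matrices $a_\iota$ are symmetric, and $a_\iota\ge\theta\,\mathrm{Id}$, $c_\iota\ge\theta$, $g_\iota\ge\theta$ for some $\theta>0$.
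\item\label{H3} Each $Q_\ell$ is irreducible. Its invariant law is denoted by $\pi_\ell$.
\item\label{H4} Every loop of switches has positive total cost.
\end{enumerate}}

Define
\[
 (\bar a_\ell,\bar b_\ell,\bar c_\ell,\bar h_\ell)=\sum_{\iota}\pi_\ell(\iota)(a_\iota,b_\iota,c_\iota,h_\iota),\qquad g_*=\min_\iota g_\iota,\qquad f_*=\min_\iota f_\iota .
\]
Let $\overline V_\ell$ be the value function of the problem without modulation which has the data $(\bar a_\ell,\bar b_\ell,\bar c_\ell,\bar h_\ell,g_*,f_*)$ in regime $\ell$ and the switching costs $\vartheta$. It is of the type studied in \cite{KM0}, with a terminal cost added.

\begin{theorem}\label{T1}
Assume \eqref{H1}--\eqref{H4}. There is a constant $C$, depending only on $\set$, $\theta$, $\Lambda$, $(Q_\ell)$ and $\vartheta$, such that for $0<\eps\le1/2$,
\[
 \max_{\ell,\iota}\sup_\set|V^\eps_{\ell,\iota}-\overline V_\ell|\le
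 \begin{cases}C\eps^{2/5}&\text{if } d\ge2,\\ C\sqrt\eps\log(1/\eps)&\text{if } d=1.\end{cases}
\]
\end{theorem}

If switching is cheap enough, the controller can change the generator after every jump of the chain. Let $\widehat V^\eps$ be the value function obtained when $\vartheta$ is replaced by $\eps\vartheta$. Let $\mathcal K$ be the set of those $r\in\R^n$ for which some $\chi\in\R^{m\times n}$ satisfies
\begin{equation}\label{cell}
 r_\iota\le(Q_\ell\chi_\ell)_\iota,\qquad \chi_{\ell,\iota}-\chi_{\ell',\iota}\le\vartheta_{\ell,\ell'}\qquad\text{for all }\iota,\ \ell\text{ and }\ell'\ne\ell .
\end{equation}
These are the inequalities of the ergodic switching problem for the chain alone, with reward $r$. That an ergodic problem should determine the limit is a familiar principle \cite{AB,BG}. The set $\mathcal K$ is the projection of a polyhedron. It contains $0$, it is preserved when a coordinate is decreased, and it lies in $\{\pi_\ell\cdot r\le0\}$ for each $\ell$. Hence
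\[
 \mathcal K=\{r:\ \mu^j\cdot r\le\beta_j,\ j=1,\dots,j_0\}
\]
for some probability vectors $\mu^j$ and numbers $\beta_j\ge0$. Let $\widehat V$ be the value function of the problem without modulation which has $j_0$ regimes, free switching, and in regime $j$ the data
\[
 (\mu^j\cdot a,\ \mu^j\cdot b,\ \mu^j\cdot c,\ \mu^j\cdot h+\beta_j,\ g_*,\ f_*).
\]

\begin{theorem}\label{T2}
Assume \eqref{H1}--\eqref{H3}. There is a constant $C$, depending only on $\set$, $\theta$, $\Lambda$, $(Q_\ell)$ and $\vartheta$, such that for $0<\eps\le1/2$,
\[
 \max_{\ell,\iota}\sup_\set|\widehat V^\eps_{\ell,\iota}-\widehat V|\le C\eps^{1/3}.
\]
\end{theorem}

The laws $\mu^j$ need not be mixtures of the $\pi_\ell$. For instance, take $Q_1=\left(\begin{smallmatrix}-1&1\\1&-1\end{smallmatrix}\right)$, $Q_2=2Q_1$ and $\vartheta_{1,2}=\vartheta_{2,1}=\vartheta$. Then $\pi_1=\pi_2=(\frac12,\frac12)$, but $\mathcal K$ is given by $r_1+r_2\le0$, $2r_1+r_2\le4\vartheta$ and $r_1+2r_2\le4\vartheta$.

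\begin{theorem}\label{T3}
There are data satisfying \eqref{H1}--\eqref{H4}, and $\gamma>0$, for which the following bounds hold for all small $\eps$.
\begin{enumerate}[label=(\alph*)]
\item In each dimension $d\ge2$, $\sup_\set(V^\eps_{1,1}-\overline V_1)\ge\gamma\eps^{2/5}$, with data independent of $\eps$.
\item If $d=1$, $\sup_\set(V^\eps_{1,1}-\overline V_1)\ge\gamma\sqrt\eps\log(1/\eps)$, with data independent of $x$ and $\eps$.
\item In each dimension, $\sup_\set(\widehat V^\eps_{1,1}-\widehat V)\ge\gamma\eps^{1/3}$. Here $h$ depends on $\eps$, but $\theta$, $\Lambda$ and the other data do not.
\end{enumerate}
\end{theorem}

Parts (a) and (c) concern the Lipschitz class. We do not know the best exponents in those two cases for the $C^{2,\alpha}$ data of \cite{KM}.

The exponent $2/5$ has a heuristic explanation. Suppose that along a cheap channel of width $\rho$ the cheapest state changes every $\rho$ units of length. Waiting for it each time saves about $\rho$ per unit length. The noise collected during the waits has variance $\eps/\rho$ per unit length, and keeping it inside the channel lengthens the path by about $(\eps/\rho^2)^2$. The two effects balance when $\rho=\eps^{2/5}$.

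Two difficulties shape the proofs.
\begin{enumerate}[label=(\roman*)]
\item \emph{The boundary condition is lost.} Suppose that $f_\iota>f_*$ somewhere on $\partial\set$. By Theorem \ref{T1} and Lemma \ref{Lmax} below, for small $\eps$ no subsolution of \eqref{HJB} attains the boundary data. Thus the compatibility hypothesis (H6) of \cite{KM} fails, and some such hypothesis is also needed in \cite[Prop.~1.1]{KM}. We therefore use no result of that paper. We characterize each value function as a largest subsolution, in the spirit of \cite{FV}.
\item \emph{Linear mollification loses too much.} Following Krylov \cite{K00,K12}, we smooth a subsolution of either problem at a scale $\rho$ and insert it into the other one. For Lipschitz functions this produces the error $\rho+\eps\rho^{-3}$, hence the exponent $1/4$ known for time discretizations \cite{JPR}. With uniform ellipticity and $C^{1,1}$ data, the bound of \cite{K12} for finite differences corresponds to $1/3$. We use a nonlinear smoothing, Proposition \ref{Preg}, which leaves room in the inequalities wherever the higher derivatives are large.
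\end{enumerate}

Section \ref{S2} states the smoothing result and the characterization of the value functions. Sections \ref{S3}, \ref{S4} and \ref{S5} prove Theorems \ref{T1}, \ref{T2} and \ref{T3}, respectively. The results of Section \ref{S2} are proved in the appendix.

\section{Subsolutions and their regularization}\label{S2}

All the problems above have the following form. There is a finite set $S$ of modes, with data $a_s,\dots,f_s$ as in \eqref{H2}, a generator $\mathsf Q$ on $S$, and switching costs $\vartheta_{s,s'}\in[0,\infty]$. A switch of finite cost changes neither $g$ nor $f$. For $V^\eps$ and $\widehat V^\eps$ we have $S=\M\times\I$, the matrix $\mathsf Q$ is block diagonal with blocks $Q_\ell/\eps$, and only the switches $(\ell,\iota)\to(\ell',\iota)$ have finite cost. For the two limit problems $\mathsf Q=0$. Denote the value function by $V=(V_s)$. Using no control shows that $0\le V_s\le\Lambda+\Lambda/\theta$. Put
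\[
 \E_s[u]=\A_su_s-(\mathsf Qu)_s-h_s .
\]
Since $a_s$ is Lipschitz, $\E_s[u]$ is a distribution when $u$ is Lipschitz. We write $\A^x_s$ and $\E^x_s$ for the operators whose data are frozen at $x$. We assume that $0\in\set$.

\begin{defin}
Let $0\le\eta\le1/2$. An \emph{$\eta$-subsolution} is a Lipschitz function $u:\lambda\cset\to\R^S$, for some $\lambda\in[1-\eta,1]$, such that
\[
 \E_s[u]\le\eta,\quad |Du_s|\le g_s+\eta,\quad u_s-u_{s'}\le\vartheta_{s,s'}\ \text{ in }\lambda\set,\qquad u_s\le f_s+\eta\ \text{ on }\partial(\lambda\set).
\]
A \emph{subsolution} is a $0$-subsolution.
\end{defin}

Throughout, $C$ and $\gamma$ denote large and small positive constants which may change from line to line. In the next two statements they depend only on $\set,\theta,\Lambda$ and a bound for $|u|$. In particular, they do not depend on $\mathsf Q$ or $\vartheta$.

\begin{prop}\label{Preg}
Let $0<\rho\le1/2$ and let $u$ be a $\rho$-subsolution on $\lambda\cset$. There are smooth functions $U_s$ on $\cset+B_\rho$ such that, with
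\[
 N_s=|D^2U_s|+\rho|D^3U_s|,
\]
the following inequalities hold on $B_\rho(x)$ for every $x\in\cset$:
\begin{gather}
 \E^x_s[U]+\gamma\rho N_s^2+\rho^{5/2}|D^4U_s|\le C_1\rho,\label{R1}\\
 |DU_s|+\gamma\rho^2N_s^2\le g_s(x)+C\rho,\qquad |U_s-u_s(\lambda x)|\le C\rho,\label{R2}\\
 U_s-U_{s'}\le\sup(u_s-u_{s'}),\qquad |N_s-N_{s'}|\le C\rho^{-2}\sup|u_s-u_{s'}|.\label{R3}
\end{gather}
In particular, $N_s\le C/\rho$, and for small $\rho$ the function $U$ is a $C\rho$-subsolution on $\cset$.
\end{prop}

\begin{lemma}\label{Lmax}
\begin{enumerate}[label=(\alph*)]
\item Every $\eta$-subsolution on $\lambda\cset$ satisfies $u_s(\lambda x)\le V_s(x)+C\eta$ for $x\in\set$.
\item $V$ extends from $\set$ to a subsolution, and it is a uniform limit of smooth subsolutions.
\end{enumerate}
\end{lemma}

Consequently, to prove that one value function exceeds another by at most $C\rho$, it suffices to find a $C\rho$-subsolution of the second problem within $C\rho$ of the first value function.

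We fix the mollifier $k(y)=\mathrm{const}\cdot\exp(-1/(1-|y|^2))$ on $B_1$, with $\int k=1$. Put $\tilde k=k^{7/8}$, $k_\rho=\rho^{-d}k(\cdot/\rho)$ and $\tilde k_\rho=\rho^{-d}\tilde k(\cdot/\rho)$. Differentiation and H\"older's inequality give
\begin{equation}\label{ker}
 |D^jk_\rho|\le C\rho^{-j}\tilde k_\rho\quad(0\le j\le3),\qquad
 \tilde k_\rho*\phi\le C(k_\rho*\phi^q)^{1/q}\quad(\phi\ge0,\ q\ge8/7).
\end{equation}

\section{Fixed switching costs and proof of Theorem \ref{T1}}\label{S3}

From now on constants may also depend on $(Q_\ell)$ and $\vartheta$. We may assume that $\eps$ is small. We write $\E_{\ell,\iota}$ for the operator of the modulated problem and $\bar\E_\ell$ for that of the limit problem.

Let $\Pi_\ell$ be the matrix whose rows all equal $\pi_\ell$, and let $Z_\ell=\int_0^\infty(e^{tQ_\ell}-\Pi_\ell)\,dt$. Then $Q_\ell Z_\ell=Z_\ell Q_\ell=\Pi_\ell-\mathrm{Id}$. For $\xi\in\R^n$ and $t\ge0$,
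\begin{equation}\label{osc}
 -(Q_\ell\xi)_\iota\le t\ \text{ for all }\iota\quad\Longrightarrow\quad|\xi_\iota-\xi_\kappa|\le Ct\ \text{ for all }\iota,\kappa .
\end{equation}
Indeed, $\pi_\ell\cdot Q_\ell\xi=0$ and $\pi_\ell>0$ give $|Q_\ell\xi|\le Ct$, and $\xi-\Pi_\ell\xi=-Z_\ell Q_\ell\xi$.

\begin{rem}\label{Rsw}
In this section an error $\eta$ in the switching inequalities is harmless. By \eqref{H4}, the costs $\vartheta_{\ell,\ell'}-\gamma$ have no negative loop when $\gamma$ is small. The corresponding shortest distances $p_\ell$ to regime $1$ satisfy $p_\ell-p_{\ell'}\le\vartheta_{\ell,\ell'}-\gamma$. Replacing $u_\ell$ by $(1-t)u_\ell+tp_\ell$, with $t=\eta/\gamma$, removes the error. Since $p_\ell$ does not depend on $\iota$, the other errors grow by at most $C\eta$.
\end{rem}

The first lemma is a quantitative form of the perturbed test function method \cite{E89}.

\begin{lemma}\label{Lcor}
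Let $\eps\le\rho^2\le1$. Let $(U_\ell)_{\ell\in\M}$ be smooth on a subdomain of $\set$, with $|U_\ell|+|DU_\ell|\le C$, and let $N_\ell=|D^2U_\ell|+\rho|D^3U_\ell|$. There are smooth $\chi_{\ell,\iota}$ such that
\begin{gather*}
 |\chi_{\ell,\iota}|\le C(1+|D^2U_\ell|),\qquad |D\chi_{\ell,\iota}|\le C(1+|D^2U_\ell|+|D^3U_\ell|),\\
 \E_{\ell,\iota}[U+\eps\chi]\le\bar\E_\ell[U]+C\rho(1+N_\ell)+C\eps|D^4U_\ell|.
\end{gather*}
\end{lemma}

\begin{proof}
Extend the data to Lipschitz functions on $\R^d$ and mollify them at scale $\rho$. They change by at most $C\rho$, and their first and second derivatives are bounded by $C$ and $C/\rho$. Let $r_{\ell,\iota}$ be $\A_\iota U_\ell-h_\iota$ computed with the mollified data, and let $\chi_\ell=-Z_\ell r_\ell$. The bounds on $\chi$ and $D\chi$ follow, together with
\[
 |D^2\chi_{\ell,\iota}|\le C|D^4U_\ell|+C\rho^{-1}(1+N_\ell).
\]
Since $r_\ell-Q_\ell\chi_\ell=\Pi_\ell r_\ell$, we get $\E_{\ell,\iota}[U+\eps\chi]\le\bar\E_\ell[U]+C\rho(1+N_\ell)+\eps\A_\iota\chi_{\ell,\iota}$, which gives the last claim.
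\end{proof}

\begin{lemma}\label{Ltwice}
For $u=V^\eps$ or $u=\widehat V^\eps$ and small $\rho$, there is $U$ which satisfies \eqref{R1}, \eqref{R2}, the switching inequalities, and
\[
 |N_{\ell,\iota}-N_{\ell,\kappa}|\le C\eps\rho^{-3}.
\]
For $u=\widehat V^\eps$ this bound holds for $|N_s-N_{s'}|$ with arbitrary $s,s'\in\M\times\I$.
\end{lemma}

\begin{proof}
Proposition \ref{Preg}, applied at a scale $\gamma\rho$, gives a $\rho$-subsolution $u'$ on $\cset$ with $|u'-u|\le C\rho$ and $|D^2u'|\le C/\rho$. Hence $-(Q_\ell u'_\ell)_\iota\le C\eps/\rho$, and $|u'_{\ell,\iota}-u'_{\ell,\kappa}|\le C\eps/\rho$ by \eqref{osc}. In the second case also $|u'_{\ell,\iota}-u'_{\ell',\iota}|\le C\eps$. Apply the proposition to $u'$ and use \eqref{R3}.
\end{proof}

\subsection{The case $d\ge2$}

Define $\rho$ by $\eps=\rho^{5/2}/L$, where $L\ge1$ will be a large constant. The constants $C$ below do not depend on $L$.

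\begin{proof}[Proof of $\overline V\le V^\eps+C\rho$]
Apply Proposition \ref{Preg} to $\overline V$ and then Lemma \ref{Lcor}. By \eqref{R1},
\[
 \E_{\ell,\iota}[U+\eps\chi]\le C\rho(1+N_\ell)-\gamma\rho N_\ell^2+(C/L-1)\rho^{5/2}|D^4U_\ell|\le C\rho
\]
when $L$ is large. By \eqref{R2},
\[
 |D(U_\ell+\eps\chi_{\ell,\iota})|\le g_*+C\rho-\gamma\rho^2N_\ell^2+C\rho^{3/2}(1+N_\ell)\le g_\iota+C\rho .
\]
Finally $|\eps\chi|\le C\rho$ and $f_*\le f_\iota$. Remark \ref{Rsw} and Lemma \ref{Lmax} conclude the proof.
\end{proof}

\begin{proof}[Proof of $V^\eps\le\overline V+C\rho$]
Take $U$ from Lemma \ref{Ltwice} for $u=V^\eps$. Fix $\ell$ and drop it from the notation. Put
\[
 v=k_\rho*(\pi\cdot U),\qquad w=U-\Pi U,
\]
so that $v=k_\rho*(U_\kappa-w_\kappa)$ for every $\kappa$. Fix $x\in\cset$ and define on $B_\rho(x)$
\[
 r_\iota=\A^x_\iota U_\iota-h_\iota(x)-C_1\rho,\qquad \sigma_\iota=C_1\rho-\E^x_\iota[U],\qquad\bar\sigma=\pi\cdot\sigma .
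\]
Then $r+\sigma=QU/\eps$. Hence $\bar\sigma=-\pi\cdot r$ and $w=-\eps Z(r+\sigma)$. By \eqref{R1},
\begin{equation}\label{slack}
 \gamma\rho N_\iota^2+\rho^{5/2}|D^4U_\iota|\le\sigma_\iota\le C\bar\sigma\le C\big(1+\max_\kappa N_\kappa\big)\le C/\rho .
\end{equation}
Together with Lemma \ref{Ltwice}, this gives $|w|\le C\eps(\rho^{-1/2}+N_\kappa)$ for \emph{every} $\kappa$. In particular, $|v-V^\eps_{\ell,\kappa}|\le C\rho$ for every $\kappa$. So $v\le f_*+C\rho$ on $\partial\set$, and the functions $v=v_\ell$ satisfy the switching inequalities up to $C\rho$.

For the gradient, let $M=(k_\rho*N_\kappa^2)^{1/2}(x)$. By \eqref{R2} and \eqref{ker},
\[
 |Dv(x)|\le g_\kappa(x)+C\rho-\gamma\rho^2M^2+C\rho^{3/2}(\rho^{-1/2}+M)\le g_\kappa(x)+C\rho .
\]
As $\kappa$ is arbitrary, $|Dv|\le g_*+C\rho$.

It remains to estimate $\bar\E[v]=\sum_\iota\pi(\iota)(\A_\iota v-h_\iota)$. At the point $x$,
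\begin{equation}\label{main}
 \bar\E[v]=C_1\rho-k_\rho*\bar\sigma+\eps\sum_{\iota,\kappa}\pi(\iota)Z_{\iota\kappa}\big[k_\rho*\A^x_\iota r_\kappa+(\A^x_\iota k_\rho)*\sigma_\kappa\big].
\end{equation}
By \eqref{slack},
\[
 \eps|\A^x_\iota r_\kappa|\le\frac CL\big[\rho^{5/2}|D^4U_\kappa|+\rho^{3/2}(1+N_\kappa)\big]\le\frac CL(\bar\sigma+\rho).
\]
Young's inequality gives $\rho^{1/2}\tilde k\le k+\rho^4\mathbf 1_{B_1}$. Therefore, by \eqref{ker} and \eqref{slack},
\[
 \eps|\A^x_\iota k_\rho|*\sigma_\kappa\le\frac CL\rho^{1/2}\,\tilde k_\rho*\bar\sigma\le\frac CL(k_\rho*\bar\sigma+\rho^3).
\]
For large $L$ the sum in \eqref{main} is absorbed by $k_\rho*\bar\sigma$, up to $C\rho$. Thus $\bar\E[v]\le C\rho$, and we conclude by Remark \ref{Rsw} and Lemma \ref{Lmax}.
\end{proof}

\subsection{The case $d=1$}

Now define $\rho$ by $\eps=\rho^2/L$, and let $R=6\rho\log(1/\rho)$. We choose $L$ large and then take $\eps$ small, so that $R$ is of order $\sqrt\eps\log(1/\eps)$. Let $\varpi$ be smooth, with $0\le\varpi\le1$, $\varpi=1$ on $[-1,1]$ and $\varpi=0$ outside $[-2,2]$. Let $K$ be the probability density proportional to $\varpi(y/R)/\cosh(y/\rho)$. Since $e^{-R/\rho}=\rho^6$,
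\begin{equation}\label{K}
 |K^{(j)}|*\phi\le C\rho^{-j}K*\phi+C\rho^3\|\phi\|_{L^1}\qquad(\phi\ge0,\ j=1,2).
\end{equation}
Write $\set_t=\{x\in\set:\dist(x,\partial\set)>t\}$.

\begin{proof}[Proof of $\overline V\le V^\eps+CR$]
Let $u$ be a smooth subsolution of the limit problem within $\eps$ of $\overline V$, and drop $\ell$. Put $F=(\bar bu'+\bar cu-\bar h)/\bar a$ and $\sigma=u''-F$. Then $\sigma\ge0$, $\int\sigma\le C$ and $|F'|\le C(1+\sigma)$. On $\set_{2R}$ let $U=K*u$ and $\Sigma=K*\sigma$. From $U''=\Sigma+K*F$ and \eqref{K} we obtain
\[
 \bar\E[U]\le CR-\theta\Sigma,\qquad N\le C(1+\Sigma),\qquad |U^{(4)}|\le C\rho^{-2}\Sigma+C\rho^{-1}.
\]
Lemma \ref{Lcor} gives $\E_\iota[U+\eps\chi]\le CR+(C\rho+C/L-\theta)\Sigma\le CR$.

Next apply \eqref{K} to the two non-negative functions $g_*\pm u'$. Since $|K''*g_*|\le C/\rho$, we get
\[
 |U'''|\le C\rho^{-1}+C\rho^{-2}(K*g_*-|U'|).
\]
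Also $|U''|\le C/\rho$. Hence $\eps|\chi|\le C\rho$ and $\eps|\chi'|\le C\rho+(C/L)(K*g_*-|U'|)$. It follows that $|U'+\eps\chi'_\iota|\le g_*+CR$. We conclude by Remark \ref{Rsw} and Lemma \ref{Lmax}, with $\lambda=1-CR$.
\end{proof}

\begin{proof}[Proof of $V^\eps\le\overline V+CR$]
Let $u$ be a smooth subsolution of the modulated problem within $\eps$ of $V^\eps$, and drop $\ell$. Put $\sigma_\iota=-\E_\iota[u]\ge0$, $\bar\sigma=\pi\cdot\sigma$ and $\Sigma=K*\bar\sigma$. The coupling cancels in $\bar\sigma$, so an integration by parts gives $\int\bar\sigma\le C$.

Let $w$ be the class of $(u_\iota)_{\iota}$ in the quotient $\R^n/\R\mathbf 1$, and let $G=\mathrm{diag}(a_\iota)^{-1}Q$. Then
\begin{equation}\label{weq}
 |w''+\eps^{-1}Gw|\le C(1+\bar\sigma).
\end{equation}
The matrix $G(x)$ is an irreducible generator with invariant law $\nu_\iota(x)=\pi(\iota)a_\iota(x)/\bar a(x)$. Fix $x\in\set_{2R}$, and take the covariance under $\nu(x)$ as scalar product on the quotient. These scalar products are uniformly equivalent. Since $-\langle G(x)\xi,\xi\rangle$ is the Dirichlet form of $G(x)$, it is at least $\gamma|\xi|^2$. By continuity the same holds for $G(y)$ when $|y-x|\le2R$. For these $y$, the convexity of the norm and \eqref{weq} give
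\[
 |w|''\ge\gamma\eps^{-1}|w|-C(1+\bar\sigma)
\]
in the sense of distributions. Test this with $K(x-\cdot)$ and use \eqref{K}. For large $L$ we find
\begin{equation}\label{wK}
 K*|w|\le C\eps(1+\Sigma)\quad\text{on }\set_{2R}.
\end{equation}
Integrating, $\int|w|\le C\eps$ over $\set_{4R}$, and then $\int|w''|\le C$ there by \eqref{weq}. By interpolation, $\int|w'|\le C\sqrt\eps$ and $|w|\le C\sqrt\eps$ on $\set_{4R}$.

Let $P=\sum_\iota\nu_\iota u_\iota'$. Since $\sum_\iota\nu_\iota'=0$,
\[
 P'=(\bar\sigma+\bar bP+\bar cu_1-\bar h)/\bar a+e,\qquad |e|\le C(|w|+|w'|).
\]
Define $z$ on $\set_{4R}$ by $z(0)=u_1(0)$ and $z'(x)=P(x)-\int_0^xe$. Then $|z'-P|+|z-u_\kappa|\le C\sqrt\eps$ for every $\kappa$. On $\set_{6R}$ the function $v=K*z$ therefore satisfies
\[
 |v-u_\kappa|\le CR,\qquad\bar\E[v]\le CR,\qquad v''\ge\Sigma/\Lambda-C .
\]
We have $P-u'_\kappa=\sum_\iota\nu_\iota(u_\iota-u_\kappa)'$. Integration by parts, \eqref{K} and \eqref{wK} give $|K*(P-u_\kappa')|\le C\rho(1+\Sigma)$. As $\kappa$ is arbitrary,
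\[
 |v'|\le g_*+CR+C_2\rho v''\quad\text{on }\set_{6R}.
\]
For large $C_3$, the bounded functions $Y_\pm=\pm v'-g_*-C_3R$ thus satisfy $Y_\pm\le\pm C_2\rho Y'_\pm$. Hence $Y_\pm(x)\le e^{-R/\rho}Y_\pm(x\pm C_2R)\le C\rho^6$ on $\set_{(6+C_2)R}$. So $|v'|\le g_*+CR$ on this set. Remark \ref{Rsw} and Lemma \ref{Lmax}, with $\lambda=1-CR$, finish the proof of Theorem \ref{T1}.
\end{proof}

\section{Switching costs of order $\eps$ and proof of Theorem \ref{T2}}\label{S4}

Let $\rho=\eps^{1/3}$. This exponent also governs the approximation of Bellman equations by switching systems in \cite{BJ}. By \eqref{osc}, every solution of \eqref{cell} normalized by $\chi_{1,1}=0$ satisfies
\begin{equation}\label{chi}
 |\chi|\le C(1+|r|).
\end{equation}

\begin{proof}[Proof of $\widehat V\le\widehat V^\eps+C\rho$]
Apply Proposition \ref{Preg} to the limit problem. By \eqref{R3} all components coincide, and we call them $U$. For $y\in\cset+B_\rho$, let $\bar y$ be the nearest point of $\cset$. By \eqref{R1}, the vector with entries
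\[
 r_\iota(y)=\A_\iota^{\bar y}U(y)-h_\iota(\bar y)+\gamma\rho N(y)^2-C_1\rho
\]
belongs to $\mathcal K$. Let $\chi(y)$ be the normalized solution of \eqref{cell} of least norm. It is a Borel function, and $|\chi|\le C(1+N)\le C/\rho$ by \eqref{chi}.

Set $u_{\ell,\iota}=k_\rho*(U+\eps\chi_{\ell,\iota})$ on $\cset$. Then $u_{\ell,\iota}-u_{\ell',\iota}\le\eps\vartheta_{\ell,\ell'}$, $|u_{\ell,\iota}-\widehat V|\le C\rho$ and $|Du_{\ell,\iota}|\le g_*+C\rho$. For $x\in\cset$ and $y\in B_\rho(x)$ we have $|\bar y-x|\le\rho$. Hence \eqref{cell} and \eqref{ker} give
\[
 \E_{\ell,\iota}[u]\le k_\rho*\big[r_\iota-(Q_\ell\chi_\ell)_\iota\big]-\gamma\rho\,k_\rho*N^2+C\rho\,\tilde k_\rho*(1+N)\le C\rho .
\]
So $u$ is a $C\rho$-subsolution, and Lemma \ref{Lmax} applies.
\end{proof}

\begin{proof}[Proof of $\widehat V^\eps\le\widehat V+C\rho$]
Take $U$ from Lemma \ref{Ltwice} for $u=\widehat V^\eps$, so that $|N_s-N_{s'}|\le C$ for all $s,s'$. Put $\chi_s=(U_s-U_{1,1})/\eps$ and $v=k_\rho*U_{1,1}$. By \eqref{R1}, $\chi$ solves \eqref{cell} with a vector $r$ such that $|r|\le C(1+\max_sN_s)$. Thus $|\chi_s|\le C(1+N_s)\le C/\rho$. It follows that $|v-\widehat V^\eps_s|\le C\rho$ for all $s$, that $v\le f_*+C\rho$ on $\partial\set$, and that $|Dv|\le g_*+C\rho$.

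For $s=(\ell,\iota)$ and $x\in\cset$, \eqref{R1} and \eqref{ker} give at $x$
\begin{align*}
 \A_\iota v-h_\iota-\big(Q_\ell(k_\rho*\chi_\ell)\big)_\iota&=k_\rho*\E^x_s[U]-\eps(\A^x_\iota k_\rho)*\chi_s\\
 &\le-\gamma\rho\,k_\rho*N_s^2+C\rho\,\tilde k_\rho*(1+N_s)\le C\rho .
\end{align*}
So $k_\rho*\chi$ solves \eqref{cell} for the vector $(\A_\iota v-h_\iota-C\rho)_{\iota}$, which therefore lies in $\mathcal K$. Hence $v$ is a $C\rho$-subsolution of the limit problem, and Lemma \ref{Lmax} applies.
\end{proof}

\section{Optimality of the rates and proof of Theorem \ref{T3}}\label{S5}

In all three examples $\set$ is the unit ball, $a_\iota=\mathrm{Id}$, $b_\iota=0$, $c_\iota=1$ and $n=2$. In (a) and (b) we take $m=1$ and $Q_1=\left(\begin{smallmatrix}-1&1\\1&-1\end{smallmatrix}\right)$, and we omit the index $\ell$.

\begin{proof}[Proof of (a)]
Let $\psi_1=(\sin)^-$ and $\psi_2=(\sin)^+$. Define
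\[
 E_\iota=\bigcup_{j\ge2}\{x:\ x_2=2^{-j},\ \psi_\iota(4^jx_1)=0\},\qquad g_\iota=1+\dist(\cdot,E_\iota),\quad f_\iota=1+x_1,\quad h_\iota=6 .
\]
Choose $j$ so that $\rho=4^{-j}$ satisfies $\eps^{2/5}/4<\rho\le\eps^{2/5}$. Put $y=x_2-2^{-j}$ and $x^*=2^{-j}e_2$. On $\{y=0\}$ we have $g_*=1$. Integrating $|D\overline V|\le g_*$ from $x^*$ to the boundary in the direction $-e_1$ gives $\overline V(x^*)\le1$. We now construct a subsolution of the modulated problem which is larger at $x^*$.

Consider the strip $T=\set\cap\{|y|<\sqrt\rho/4\}$. Its distance from the hyperplanes $\{x_2=2^{-i}\}$, $i\ne j$, is at least $\sqrt\rho/4$. Since $\psi_\iota$ is $1$-Lipschitz and at most $1$,
\begin{equation}\label{glow}
 g_\iota\ge1+\max\{|y|,\ \rho\psi_\iota(x_1/\rho)\}\quad\text{in }T.
\end{equation}
Let $\bar\psi$ be the mean of $\psi_\iota$ over a period, and let $\omega_\iota$ be a periodic function with $\omega_\iota'=2(\psi_\iota/\bar\psi-1)$. Let $A=5^{3/2}\sup|\omega_1-\omega_2|$, and let $\varpi$ be the cut-off function of Section \ref{S3}. Put
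\[
 z_\iota=\gamma\rho\Big(\frac14-\frac{|x|^2}2\Big)+\gamma\rho^2\omega_\iota\Big(\frac{x_1}\rho\Big)\varpi\Big(\frac y\rho\Big)+\Theta(y),\qquad
 \Theta(y)=A\gamma\sqrt\rho\sqrt{\rho^2+y^2}-y^2 .
\]
We fix $\gamma$ small and then take $\rho$ small.

\emph{Sign.} We have $\Theta\le A\gamma\rho^{3/2}+A\gamma\sqrt\rho|y|-y^2$. Therefore
\begin{align*}
 z_\iota&\le\tfrac14(A^2\gamma-1)\gamma\rho+C\rho^{3/2}&&\text{on }\partial\set,\\
 z_\iota&\le\tfrac14\big(\gamma+A\gamma-\tfrac14\big)\rho+C\rho^{3/2}&&\text{where }|y|=\sqrt\rho/4 .
\end{align*}
Thus $z_\iota<0$ on $\partial T$. On the other hand, $z_\iota(x^*)\ge\gamma\rho/5$.

\emph{Gradient.} Since $\rho(1-\varpi(y/\rho))\le|y|$,
\[
 \partial_1z_\iota\le-\gamma\rho+2\gamma|y|+C\gamma\rho\psi_\iota(x_1/\rho).
\]
Also $|\Theta'|\le A\gamma\sqrt{|y|}+2|y|$, so $|Dz_\iota|^2\le C(\gamma^2\rho^2+\gamma^2|y|+y^2)$. By \eqref{glow}, in $T$,
\[
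 |e_1+Dz_\iota|\le1+\partial_1z_\iota+\tfrac12|Dz_\iota|^2\le1+\tfrac12|y|+\tfrac12\rho\psi_\iota(x_1/\rho)\le g_\iota .
\]

\emph{Equation.} The difference $z_1-z_2$ vanishes for $|y|\ge2\rho$. For $|y|\le2\rho$, since $\eps\ge\rho^{5/2}$,
\[
 \eps^{-1}|z_1-z_2|\le5^{-3/2}A\gamma\rho^{-1/2}\le\Theta''+2 .
\]
As $\Theta''\ge-2$ everywhere, $-\Delta z_\iota+\eps^{-1}(z_\iota-z_\kappa)\le2+C\gamma\le3$ in $T$ for $\kappa\ne\iota$.

Extend $z_\iota^+$ by zero outside $T$. Kato's inequality gives $\Delta z_\iota^+\ge\mathbf 1_{\{z_\iota>0\}}\Delta z_\iota$, and clearly $z_\iota^+-z_\kappa^+\le\mathbf 1_{\{z_\iota>0\}}(z_\iota-z_\kappa)$. Hence $u_\iota=1+x_1+z_\iota^+$, which is at most $3$, is a subsolution. By Lemma \ref{Lmax}, $V^\eps_\iota(x^*)-\overline V(x^*)\ge\gamma\eps^{2/5}/20$.
\end{proof}

\begin{proof}[Proof of (b)]
Take $g_1=1$, $g_2=2$, $h_\iota=0$ and $f_\iota=2$. A smooth subsolution $v$ of the limit problem satisfies $v\le v''$ and $|v'|\le1$. For $t>1$, the function $z=v-t\cosh x/\sinh1$ has $z'(1)<0<z'(-1)$. So its maximum is interior, and there $z\le z''\le0$. Hence $\overline V\le\cosh x/\sinh1$.

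Let $\omega=\sqrt{1+2/\eps}$, $x_0=1-(\log\omega)/(2\omega)$ and
\[
 u_\iota=\frac{\cosh x}{\sinh x_0}+(-1)^\iota\frac{\cosh\omega x}{2\omega\sinh\omega}.
\]
Then $\E_\iota[u]=0$. For small $\eps$ we have $u_\iota\le2$, $|u_2'|\le2$, $u_1'\ge-1/2$ on $[0,1]$, and $u'_1\le1$ on $[0,x_0]$. On $[x_0,1]$,
\[
 u_1'\le1+C\omega^{-1}\log\omega-\tfrac14\omega^{-1/2}\le1 .
\]
Since $u$ is even, it is a subsolution. Finally $u_1(0)-1/\sinh1\ge\gamma\omega^{-1}\log\omega$, which proves the claim.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\rho=\eps^{1/3}$, $m=2$, $\vartheta_{1,2}=\vartheta_{2,1}=2$, $f_\iota=g_\iota=1$, and
\[
 Q_1=\begin{pmatrix}-1&1\\2&-2\end{pmatrix},\qquad Q_2=\begin{pmatrix}-2&2\\1&-1\end{pmatrix},\qquad h_\iota=1-(-1)^\iota\rho\sin(x_1/\rho).
\]
The vectors $\xi_\ell=\rho\,[(1+\rho^{-2})\mathrm{Id}-Q_\ell/\eps]^{-1}(1,-1)^{\mathsf T}$ have entries of modulus at most $\rho^3=\eps$. Hence $u_{\ell,\iota}=1-\eps+\xi_{\ell,\iota}\sin(x_1/\rho)$ is a subsolution, and $\widehat V^\eps\ge1-2\eps$.

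We have $\pi_1=(\frac23,\frac13)$, $\pi_2=(\frac13,\frac23)$ and $\mathcal K\subset\{\pi_\ell\cdot r\le0\}$ for both $\ell$. So $z=1-\widehat V$ satisfies
\[
 z-\Delta z\ge\tfrac13\rho|\sin(x_1/\rho)|\ \text{ in }\set,\qquad z\ge0\ \text{ on }\partial\set .
\]
The maximum principle gives $z\ge0$. Testing with a fixed non-negative, non-zero function in $C_c^\infty(\set)$ then gives $\sup z\ge\gamma\rho$, and the claim follows.
\end{proof}

\appendix

\section{Proofs of the results of Section \ref{S2}}

\subsection{Proof of Proposition \ref{Preg}}

After a dilation we apply three operators to each component. The first is a smooth version of the sup-convolution, of Hopf--Cole type. The second adds a convex function of the Hessian. It is suggested by the Bernstein functions used for second derivative bounds in \cite{E79} and \cite[Appendix A.3]{KM}, but here it is applied to a mere subsolution and is added to it. The third is an ordinary mollification.

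\medskip\noindent\emph{Step 0: dilation and set-up.} Let $B_{r_0}\subset\set$, $\lambda'=\lambda/(1+5\rho/r_0)$ and $u^0(y)=u(\lambda'y)$. By convexity of $\set$, $u^0$ is defined on $\cset+B_{5\rho}$. Fix $x\in\cset$. On $B_{5\rho}(x)$,
\begin{equation}\label{A0}
 \E^x_s[u^0]\le\tr[\alpha_sD^2u^0_s]+C\rho,\qquad|Du^0_s|\le g_s(x)+C\rho,
\end{equation}
where $\alpha_s(y)=(\lambda')^{-2}a_s(\lambda'y)-a_s(x)$ satisfies $|\alpha_s|\le C\rho$ and $|D\alpha_s|\le C$. We put
\[
 T_1z=\rho\log(k_\rho*e^{z/\rho}),\qquad T_2z=k_\rho*z+\rho^2\Psi(D^2k_\rho*z),
\]
with $\Psi$ chosen in Step 2, and
\[
 u^1_s=T_1u^0_s,\qquad u^2_s=T_2u^1_s,\qquad U_s=k_\rho*u^2_s .
\]
These functions do not depend on $x$.

We shall check that $T=T_1$ and $T=T_2$ have the following property. Given $z$ with $|Dz|\le C$ and a point $y$, there are a matrix $\Gamma\ge0$ and a Lipschitz probability density $p$ supported in $\overline{B_\rho(y)}$ such that, at $y$,
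\begin{equation}\label{P}
 \begin{gathered}
 |Tz-\langle z\rangle|\le C\rho,\qquad DTz=\langle Dz\rangle,\qquad D^2Tz=\langle D^2z\rangle+\Gamma,\\
 T\hat z-Tz\ge\langle\hat z-z\rangle\quad\text{for every continuous }\hat z .
 \end{gathered}
\end{equation}
Here $\langle\cdot\rangle$ is the pairing with $p$. Now let $z=(z_s)$ be a vector, and take the $p$ and $\Gamma$ of $z_s$. The last inequality gives $(\mathsf QTz)_s\ge\langle(\mathsf Qz)_s\rangle$, because $\mathsf Q$ is a generator. Hence
\begin{equation}\label{step}
 \E^x_s[Tz]\le\langle\E^x_s[z]\rangle-\theta\tr\Gamma+C\rho,\qquad Tz_s-Tz_{s'}\le\sup(z_s-z_{s'}).
\end{equation}
The second inequality here, with \eqref{ker}, proves \eqref{R3}. The first line of \eqref{P} proves $|U_s-u_s(\lambda x)|\le C\rho$.

\medskip\noindent\emph{Step 1: room for the second derivatives.} For $T_1$ take
\[
 p(\xi)=k_\rho(y-\xi)\,e^{[z(\xi)-T_1z(y)]/\rho},\qquad\Gamma=\rho^{-1}\mathrm{Cov}_p(Dz).
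\]
Then \eqref{P} follows by differentiation and Jensen's inequality. The exponential factor lies between two positive constants, so $\int|Dp|^2/p\le C\rho^{-2}$.

Let $z=u^0_s$, $y\in B_{3\rho}(x)$ and $\omega^2=\langle|Dz-\langle Dz\rangle|^2\rangle$. Note that $\omega\le C$. When we integrate by parts in $\langle D^2z\rangle$ or $\langle\tr[\alpha_sD^2z]\rangle$, we may subtract the constant $\langle Dz\rangle$ from $Dz$. The Cauchy--Schwarz inequality then gives
\[
 |\langle D^2z\rangle|\le C\omega/\rho,\qquad|\langle\tr[\alpha_sD^2z]\rangle|\le C\omega .
\]
In particular, $|D^2u^1_s|\le C\omega/\rho$. By \eqref{A0} and \eqref{step},
\begin{gather*}
 \E^x_s[u^1]\le C\rho+C\omega-\theta\omega^2/\rho\le C\rho-\theta\omega^2/(2\rho),\\
 |Du^1_s|^2+\omega^2=\langle|Dz|^2\rangle\le(g_s(x)+C\rho)^2 .
\end{gather*}
Therefore, on $B_{3\rho}(x)$,
\begin{equation}\label{A1}
 \E^x_s[u^1]+\gamma\rho|D^2u^1_s|^2\le C\rho,\qquad|Du^1_s|+\gamma\rho^2|D^2u^1_s|^2\le g_s(x)+C\rho .
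\end{equation}

\medskip\noindent\emph{Step 2: room for the third derivatives.} With $t=1-|\xi|^2$ we have on $B_1$
\[
 \Delta k=\big(4|\xi|^2t^{-4}-8|\xi|^2t^{-3}-2d\,t^{-2}\big)k\ge(t^{-4}-C)k,\qquad|D^2k|\le Ct^{-4}k .
\]
So there are $\lambda_1,\lambda_2>0$ such that
\begin{equation}\label{pos}
 \tfrac12k+\lambda_1\Delta k\ge\lambda_2|D^2k| .
\end{equation}
Let $\phi$ be the even function with $\phi(0)=0$ and $\phi''(t)=\mathrm{const}\cdot(1+t^2)^{-3/4}$, normalized by $\phi'(\infty)=1$. On symmetric matrices, with the Euclidean norm, put
\[
 \Phi(X)=\phi(|X|),\qquad\Psi(X)=\lambda_1\tr X+\lambda_2\Phi(X).
\]
The function $\Phi$ is smooth and $|D\Phi|\le1$. Since $\phi'(t)/t\ge\phi''(t)$ for $t>0$, we have $D^2\Phi(X)\ge\gamma(1+|X|^2)^{-3/4}\,\mathrm{Id}$.

For $T_2$, write $v=k_\rho*z$ and take
\begin{gather*}
 p(\xi)=\big(k_\rho+\rho^2\tr[D\Psi(D^2v(y))D^2k_\rho]\big)(y-\xi),\\
 \Gamma_{ij}=\rho^2D^2\Psi(D^2v)[\partial_iD^2v,\partial_jD^2v].
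\end{gather*}
By \eqref{pos}, $p$ is a probability density and $p\ge\frac12k_\rho(y-\cdot)$. Now \eqref{P} follows from the chain rule, the convexity of $\Psi$, and the bound $|D^2v|\le C/\rho$.

Let $z=u^1_s$, and put
\[
 M=(1+k_\rho*|D^2u^1_s|^2)^{1/2},\qquad H=\rho^{1/2}|D^3v| .
\]
Then $1+|D^2v|^2\le M^2$, and $\rho|D^3v|\le CM$ by \eqref{ker}. Moreover $\tr\Gamma\ge\gamma\rho H^2M^{-3/2}$, and
\[
 H^{8/7}=(H^2M^{-3/2})^{4/7}(M^2)^{3/7}\le H^2M^{-3/2}+M^2 .
\]
Average \eqref{A1} against $p$ and use \eqref{P} and \eqref{step}. On $B_{2\rho}(x)$ we obtain
\begin{equation}\label{A2}
 \E^x_s[u^2]+\gamma\rho(M^2+H^{8/7})\le C\rho,\qquad|Du^2_s|+\gamma\rho^2M^2\le g_s(x)+C\rho .
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.} We have $U_s=k_\rho*v+\rho^2k_\rho*\Psi(D^2v)$. In the second term, let one derivative fall on $\Psi(D^2v)$ and the others on $k_\rho$. Since $|D[\Psi(D^2v)]|\le C|D^3v|$, \eqref{ker} gives
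\[
 N_s\le C\tilde k_\rho*(|D^2v|+\rho|D^3v|)\le C\tilde k_\rho*M,\qquad\rho^{3/2}|D^4U_s|\le C\tilde k_\rho*H .
\]
By \eqref{ker} again,
\[
 N_s^2\le Ck_\rho*M^2,\qquad(\rho^{3/2}|D^4U_s|)^{8/7}\le Ck_\rho*H^{8/7}.
\]
Convolve \eqref{A2} with $k_\rho$, which commutes with $\E^x_s$. The second inequality yields \eqref{R2}. The first yields \eqref{R1}, because for any $\gamma>0$ there is $C$ with $t\le\gamma t^{8/7}+C$ for all $t\ge0$. \qed

\subsection{Proof of Lemma \ref{Lmax}}

\begin{proof}[Proof of (a)]
We may assume that $\eta$ is positive and small. Let $U$ be given by Proposition \ref{Preg} with $\rho=\eta$. Since $c_s,g_s\ge\theta$ and $h_s,f_s,\vartheta_{s,s'}\ge0$, the function $\tilde U=(1-C\eta)U-C\eta$ is a smooth subsolution for a suitable $C$.

Take any control, let $s_t$ be the mode at time $t$, and apply It\^o's formula to $e^{-r(t)}\tilde U_{s_t}(X_t)$ up to $\tau\wedge T$. Apart from a martingale, the decrease of this process is at most the discounted cost incurred. For the $dt$-terms this follows from $\E_s[\tilde U]\le0$, and for switches from $\tilde U_s-\tilde U_{s'}\le\vartheta_{s,s'}$. For the singular control it follows from $|D\tilde U_s|\le g_s$, since each jump segment lies in the convex set $\cset$. Let $T\to\infty$, and use $c_s\ge\theta$ and $\tilde U_s\le f_s$ on $\partial\set$. We get $\tilde U\le V$, which proves (a).
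\end{proof}

\begin{proof}[Proof of (b)]
We use a penalization, as in \cite{E79,KM}. For $j\in\mathbb N$ choose smooth $f^j_s$ with $f_s\le f^j_s\le f_s+1/j$, and consider
\begin{equation}\label{pen}
 \E_s[u]+j(|Du_s|-g_s)^++j\sum_{s'\ne s}(u_s-u_{s'}-\vartheta_{s,s'})^+=0\ \text{ in }\set,\qquad u_s=f^j_s\ \text{ on }\partial\set .
\end{equation}
Multiply $f^j_s$ and all terms other than $\A_su_s$ by a parameter in $[0,1]$. Evaluating at the extrema over $\cset\times S$ shows that any solution satisfies $0\le u_s\le\max\{\Lambda/\theta,\Lambda+1\}$. The nonlinearity is globally Lipschitz, so $W^{2,p}$ estimates and interpolation give an a priori bound in $C^{1,\alpha}(\cset)$. Schaefer's fixed point theorem and Schauder theory \cite[Thms.~6.14, 9.13, 11.3]{GT} yield a solution $u^j\in C^{2,\alpha}(\cset)$ of \eqref{pen}.

Consider the feedback which pushes at speed $j$ in the direction $-Du^j_s$ where $|Du^j_s|>g_s$, and which switches from $s$ to $s'$ at rate $j$ where $u^j_s-u^j_{s'}>\vartheta_{s,s'}$. It is realized by Girsanov's theorem and thinning of Poisson clocks. By It\^o's formula and \eqref{pen}, its cost is $u^j$. Hence $V\le u^j$.

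We have $\A_su^j_s\le C'$, where $C'$ depends on $\mathsf Q$ but not on $j$. Caccioppoli's inequality therefore bounds $u^j$ in $H^1_{\rm loc}(\set)$. Along a subsequence, $u^j\to u$ weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$, and $\E_s[u]\le0$. Testing \eqref{pen} with cut-off functions shows that the positive parts in it are $O(1/j)$ in $L^1_{\rm loc}$. By convexity, $|Du_s|\le g_s$ and $u_s-u_{s'}\le\vartheta_{s,s'}$. In particular, $u$ has a Lipschitz representative on $\cset$.

Let $\phi^i$ solve $\A_s\phi^i=C'$ with boundary values $f^i_s$. The maximum principle gives $u^j_s\le\phi^i+1/j$, so $u_s\le\phi^i$ for every $i$. Hence $u_s\le f_s$ on $\partial\set$. Thus $u$ is a subsolution, and $u\le V$ by (a).

For the reverse inequality, fix $x\in\set$. Apply the local maximum principle \cite[Thm.~9.20]{GT} to $u^j_s-u_s(x)$ on a small ball $B_t(x)$:
\[
 V_s(x)-u_s(x)\le u^j_s(x)-u_s(x)\le C\Big(t^{-d}\int_{B_t(x)}|u^j_s-u_s(x)|^2\Big)^{1/2}+C''t^2,
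\]
with constants independent of $j$ and $t$. Letting $j\to\infty$ and then $t\to0$ gives $V=u$ in $\set$. Finally, the smooth subsolutions $\tilde U$ built from $u$ in part (a) converge uniformly to $u$ as $\eta\to0$.
\end{proof}

\end{document}
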